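# Effects of the Number of Delays on the Achievable Decay Rate of Lossless Propagation Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the scalar single-delay lossless propagation system, a root of maximal multiplicity places the spectral abscissa at distance $2/\tau$ to the left of the eigenvalue of the delay-free part. We determine how far this shift can be improved with $d_x$ differential variables, $d_y$ algebraic variables, and $N$ real delays, all at least $\tau$. Up to absolute constant factors, its supremum over all coefficients and all such delays is $(d_x+\log\min\{d_y,N\}+\log\log(N+2))/\tau$. For fixed $d_x$ and unrestricted $d_y$, it is $(1+o(1))(\log N)/\tau$ as $N\to\infty$. As an application, the number of delays, all at least $\tau$, needed to stabilize $x'=ax+u$ by static delayed feedback is doubly exponential in $a\tau$.

**Keywords:** Time-delay equations, spectral abscissa, stabilization, fundamental limitations.

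## 1. Introduction

Delayed terms can move the spectrum of a linear system to the left, and it is natural to ask how far. We study this question for the lossless propagation systems

$$
\begin{cases}
x'(t)=Ax(t)+\sum_{k=1}^N B_k\,y(t-\tau_k),\\
y(t)=Cx(t)+\sum_{k=1}^N D_k\,y(t-\tau_k),
\end{cases}\tag{1}
$$

with $x(t)\in\mathbb R^{d_x}$, $y(t)\in\mathbb R^{d_y}$, real matrices, and positive delays. Put $z(s)=(e^{-s\tau_1},\dots,e^{-s\tau_N})$. The characteristic function of (1) is $\Delta(s)=\mathcal P(s,z(s))$, where

$$
\mathcal P(\zeta,z)=\det\begin{pmatrix}\zeta\,\mathrm{Id}-A&-\sum_k z_kB_k\\-C&\mathrm{Id}-\sum_k z_kD_k\end{pmatrix}.\tag{2}
$$

The spectral abscissa $\gamma=\sup\{\operatorname{Re}s\mid\Delta(s)=0\}$ governs the exponential behavior of solutions (Hale and Verduyn Lunel, 1993). Without the delayed terms, it equals the largest real part $\alpha(A)$ of an eigenvalue of $A$.

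**Definition 1.** The *optimal shift* $\kappa(d_x,d_y,N)$ is the supremum of $\tau(\alpha(A)-\gamma)$ over all systems (1) of the given size whose delays are all at least $\tau>0$.

The substitution $s\mapsto s_0+s/\tau$, with $s_0$ real, preserves the class (1). Hence $\kappa$ does not depend on $\tau$. It is the supremum of $\alpha(A)$ over *normalized* systems, meaning those with all delays at least $1$ and no characteristic root of positive real part. Adding zero matrices or decoupled variables shows that $\kappa$ is nondecreasing in each argument.

**Definition 2.** The *degree* of a quasipolynomial $\sum_{j=0}^{\ell}P_j(s)e^{-\theta_js}$, with distinct real $\theta_j$ and nonzero polynomials $P_j$, is $\mathcal D=\ell+\sum_j\deg P_j$.

By the Pólya–Szegő bound, no root has multiplicity above $\mathcal D$. Mazanti, Boussaada, Niculescu, and Chitour (2021) proved that, for $d_x=d_y=N=1$, a real root of the maximal multiplicity $3$ equals $A-2/\tau_1$ and is rightmost. This instance of *multiplicity-induced-dominancy* (MID) gives $\kappa(1,1,1)\ge2$. Boussaada, Mazanti, and Niculescu (2022) extended MID to single-delay equations of every order.

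For the scalar retarded equation with two delays, Fueyo et al. (2023) obtained the shift $1/\tau_1+1/\tau_2$ by MID. They also formulated the problem of minimizing $\gamma$ with $N$ delays, and observed numerically that MID can fail for $N=3$. The limitations of Middleton and Miller (2007) concern a different problem, in which one controller must tolerate a whole interval of delays.

This paper determines the order of $\kappa$ in all three parameters, without any assumption on multiplicities or on the arithmetic of the delays. To our knowledge, the dependence on $N$ and $d_y$ was not known, even for $d_x=1$.

Section 2 gives two examples and Section 3 recalls what MID provides. The main result is stated and proved in Section 4 and applied in Section 5. Two technical lemmas are proved in Appendix A.

*Notation.* We write $\mathbb H=\{\operatorname{Re}s>0\}$, and $\widehat\mu$ is the Laplace transform of a function or measure $\mu$. The letter $c$ denotes positive absolute constants, which may change from line to line, and $c_\varepsilon$ depends only on $\varepsilon$. We write $u\lesssim v$ for $u\le cv$. Estimates $O(e^{-\operatorname{Re}s})$ hold as $\operatorname{Re}s\to+\infty$, uniformly in $\operatorname{Im}s$.

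## 2. Motivating examples

### 2.1 Networks of transmission lines

When (1) models lumped components joined by lossless lines, $d_y$ counts the travelling waves and $N$ counts the distinct travel times. Lines placed in series produce every sum of the $\tau_k$. If $\tau_2/\tau_1$ is irrational, the gaps between consecutive sums tend to zero, and a large network can weight as many of these sums as desired independently. It is therefore not evident that the shift stays bounded as $d_y\to\infty$, even for $N=2$.

### 2.2 Output feedback with several delays

Consider a plant with scalar state and input, under a static delayed feedback:

$$
x'=ax+u,\qquad y=Cx+Du,\qquad u(t)=\sum_{k=1}^N\mathsf K_k\,y(t-\tau_k).\tag{3}
$$

The closed loop has the form (1), with

$$
\Delta(s)=s-a-\sum_{k=1}^Ne^{-s\tau_k}\,\mathsf K_k\bigl(C+(s-a)D\bigr).\tag{4}
$$

When $C$ and $D$ are linearly independent, Mazanti et al. (2021, Section 5) stabilize (3) with one delay $\tau$, provided $a\tau<2$. We ask how many delays are needed for larger $a\tau$.

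## 3. Preliminary results on single-delay equations

The following is the neutral case of the results of Boussaada et al. (2022, Section 3).

**Theorem 3.** *For every $n\ge1$ there are real polynomials $P_0(s)=s^n-n(n+1)s^{n-1}+\cdots$ and $P_1$, with $\deg P_1\le n$, such that $P_0(s)+P_1(s)e^{-s}$ has a root of multiplicity $2n+1$ at $0$ and no root in $\mathbb H$.*

Write $-P_1/P_0=D_1+C(s\,\mathrm{Id}-A)^{-1}B_1$, with $A$ a companion matrix of $P_0$. The resulting system is normalized and $\operatorname{tr}A=n(n+1)$. Therefore

$$
\kappa(d_x,1,1)\ge d_x+1.\tag{5}
$$

## 4. Optimal shift for delay differential-algebraic systems

Our main result is the following.

**Theorem 4.** *Let $d_x,d_y,N$ be positive integers.*

*(a) With $\Theta=d_x+\log\min\{d_y,N\}+\log\log(N+2)$, one has*
$$\Theta\lesssim\kappa(d_x,d_y,N)\lesssim\Theta.$$

*(b) For every $\varepsilon>0$,*
$$\log N-\log\log(N+2)-c\ \le\ \sup_{m\ge1}\kappa(d_x,m,N)\ \le\ (1+\varepsilon)\log N+c_\varepsilon d_x.$$

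**Remark 5.** By (5), the single-delay MID design is optimal up to a constant factor among all systems with $N\le2^{d_x}$, however large $d_y$ is. With enough delays, on the other hand, any shift is possible, already for $d_x=d_y=1$.

**Remark 6.** The lower bound $\tau$ applies to all delays, including those of the algebraic equation. Predictor feedbacks (Manitius and Olbrot, 1979) use arbitrarily short delays and are not covered. Our examples have very large coefficients, and we make no claim about their robustness.

The proof rests on two upper bounds and two constructions.

**Proposition 7.** *Let $Q(s)=\chi(s)+\sum_{j=1}^\ell P_j(s)e^{-\theta_js}$ be a complex quasipolynomial of degree $\mathcal D$, where $\chi$ is monic of degree $n\ge1$, $\deg P_j\le n$, and $\theta_j\ge1$. If $Q$ has no root in $\mathbb H$, then every root $\lambda$ of $\chi$ satisfies $\operatorname{Re}\lambda\lesssim n+\log\log(\mathcal D+2)$.*

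**Proposition 8.** *Every normalized system satisfies $\alpha(A)\le(1+\varepsilon)\log N+c_\varepsilon d_x$ for all $\varepsilon>0$.*

**Proposition 9.** *For every $a\ge1$ there is a normalized system with $d_x=1$, $A=a$, $N\le cae^a$, and $\gamma<0$. Its characteristic function is $s-a+\sum_j\beta_je^{-\theta_js}$, with real $\beta_j$, with $\theta_j\ge1$, and with at most $\exp(ce^a)$ terms.*

**Proposition 10.** *For every sufficiently large $a$ there is a normalized system with $d_x=1$, $A=a$, $\max\{d_y,N\}\le e^{23a}$, and $\gamma<0$.*

**Proof of Theorem 4.** Part (b) follows from Propositions 8 and 9, with (5) covering small $N$.

Proposition 8 also gives the upper bound in (a) when $d_y\ge N$. The polynomial (2) has degree $d_x$ in $\zeta$ and total degree at most $d_y$ in $z$, and $\mathcal P(\zeta,0)=\det(\zeta\,\mathrm{Id}-A)$. Thus Proposition 7 applies to $\Delta$ with $\mathcal D+1\le(d_x+1)(N+1)^{d_y}$. This gives the upper bound when $d_y<N$.

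The quasipolynomial of Proposition 9 is also the characteristic function of a system with $y=x$ and delays $\theta_j$. Hence $\kappa(1,1,N)\ge\log\log(N+2)-c$. Proposition 10 gives $\kappa(1,d_y,N)\ge\frac1{23}\log\min\{d_y,N\}-c$. Together with (5) and monotonicity, these estimates bound each term of $\Theta$ by a constant multiple of $\kappa$. ∎

### 4.1 A bound in terms of the degree

We form a product of a few translates of $Q$ that has an isolated peak whenever $\chi$ has a root far to the right. A rank argument then limits the height of the peak. Combining entrywise products with diagonal dominance is a familiar device in combinatorics; see Alon (2009).

**Proof of Proposition 7.** Let $\lambda_1,\dots,\lambda_n$ be the roots of $\chi$ and $\alpha$ their largest real part. We may assume $\alpha\ge0$ and, after a vertical translation, $\lambda_1=\alpha$.

*Step 1: the argument of $Q$.* Choose the branch of $\log Q$ in $\mathbb H$ whose imaginary part tends to $0$ along horizontal lines. For fixed $\omega$, the function $x\mapsto\operatorname{Re}Q(x+i\omega)$ is a nonzero real quasipolynomial of degree at most $\mathcal D$. By Rolle's theorem it has at most $\mathcal D$ real zeros. As in the proof of the Pólya–Szegő bound, it follows that $|\operatorname{Im}\log Q|\le\pi(\mathcal D+1)$ in $\mathbb H$.

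Since $n\le\mathcal D$, Lemma A.1 applies to $F=Q$ with $U=2\pi(\mathcal D+1)$ and $p=4$. We use its notation $b,k,\ell_j,S_k$. We have

$$
|S_k(0)|\ge88^{-n}e^{\alpha/4},\qquad k\le b\lesssim n+\alpha+\log(\mathcal D+2).\tag{6}
$$

The bound on the argument also gives $|\ell_j(\omega)|\le U$ for all $j\ge1$.

*Step 2: isolating one coefficient.* Choose $\beta$ with $|\beta|=1/2$ and $-\beta S_k(0)>0$. Let $L=\lceil\log_2U\rceil$ and factor

$$
\sum_{l=0}^L\frac{(-\beta x)^l}{l!}=\prod_{l=1}^L(1-\eta_lx).
$$

The partial sums of the exponential have no zero in the open unit disc, by the Eneström–Kakeya theorem, so $|\eta_l|\le1/2$. Taking logarithms gives the classical identities $\sum_l\eta_l=\beta$ and $\sum_l\eta_l^j=0$ for $2\le j\le L$.

Let $\xi_1,\dots,\xi_J$, with $J=kL$, be all the $k$-th roots of the $\eta_l$, and put

$$
\Phi(\omega)=\prod_{j=1}^JQ\Bigl(i\omega+b\,\frac{1-\xi_j}{1+\xi_j}\Bigr).
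$$

Summing the Taylor series of Lemma A.1 over the $\xi_j$ gives $J\ell_0(\omega)+\beta k\ell_k(\omega)$, with an error of at most $UJ2^{-L}\le J$. Consequently,

$$
\Bigl|\log|\Phi(\omega)|-J\log|\chi(b+i\omega)|+\operatorname{Re}\bigl(\beta S_k(\omega)\bigr)\Bigr|\le3J+n\qquad(\omega\in\mathbb R).\tag{7}
$$

*Step 3: the rank argument.* The translates of $Q$ span a space of dimension at most $\mathcal D+1$. Those of $\Phi$ therefore span a space of dimension at most $r=(\mathcal D+1)^J$. For every $H>0$, the matrix $\bigl(\Phi((j-l)H)\bigr)_{0\le j,l\le r}$ is singular, so it is not strictly diagonally dominant. Hence there is $\omega$ with

$$
H\le|\omega|\le rH,\qquad|\Phi(\omega)|\ge|\Phi(0)|/r.\tag{8}
$$

For the $n+1$ values $H=2b^2(4r)^j$, $0\le j\le n$, the intervals $[H/2,2rH)$ are disjoint. Choose one that contains no $|\operatorname{Im}\lambda_l|$. The corresponding $\omega$ satisfies $|\omega-\operatorname{Im}\lambda_l|\ge b^2$ for all $l$, and so

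$$
\Bigl|\frac{b+\lambda_l-i\omega}{b-\lambda_l+i\omega}\Bigr|^2=1+\frac{4b\operatorname{Re}\lambda_l}{|b-\lambda_l+i\omega|^2}\le1+\frac4{b^2}.
$$

Thus $|S_k(\omega)|\le2n$. Moreover $|\omega|\le b^2(4r)^{n+1}$ and $|\chi(b+i\omega)|\le(1+|\omega|)^n|\chi(b)|$. Inserting (7) into (8) yields

$$
\tfrac12|S_k(0)|\le\log r+Jn\log(1+|\omega|)+6J+3n\lesssim n^2b^2\log^3(\mathcal D+2).
$$

By (6), $\alpha/4\le cn+2\log(1+\alpha)+5\log\log(\mathcal D+2)$, which proves the claim. ∎

### 4.2 A bound in terms of the number of delays

To eliminate $d_y$, we repeatedly replace the delays by rational approximations and discard a factor of the characteristic function. This procedure leaves the class (1), so we work in a larger one. Fix $n=d_x$ and $N$.

**Definition 11.** Let $a\in\mathbb R$ and $\rho\ge2$. An *$(a,\rho)$-model* is a function $P(\zeta,s)=\zeta^d+\sum_{j<d}f_j(s)\zeta^j$, with $1\le d\le n$ and $f_j$ holomorphic in $\mathbb H$, having the following properties.

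1. There are $\tau_1,\dots,\tau_N\ge1$ such that, for large $\operatorname{Re}s$, each $f_j$ is given by a power series in $z(s)$ that converges near $0\in\mathbb C^N$.
2. For $s\in\mathbb H$, one has $P(s,s)\ne0$, and all roots of $P(\cdot,s)$ have modulus at most $e^\rho$.
3. The polynomial $\chi=\lim_{\operatorname{Re}s\to+\infty}P(\cdot,s)$ vanishes at $a$.

**Lemma 12.** *If an $(a,\rho)$-model exists, then $a\le(1+\varepsilon)\log\rho+c_\varepsilon n$ for all $\varepsilon>0$.*

**Proof.** Put $R=e^\rho$ and $F(s)=P(s,s)$. Then $|F(s)|\le(|s|+R)^d$ and $F/\chi=1+O(e^{-\operatorname{Re}s})$. Let $\alpha\ge a$ be the largest real part of the roots $\lambda_j$ of $\chi$. We may assume $\alpha\ge0$.

As $|\lambda_j|\le R$, we have $|s|+R\le3R|s-\lambda_j|$ for $\operatorname{Re}s\ge\alpha+1$. Thus Lemma A.1 applies with $U=n\log(3R)$ and any $p\ge4$, and $b\lesssim p^2(n+\alpha+\log\rho)$.

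Recall Carathéodory's inequality: if $h=\sum h_k\xi^k$ satisfies $\operatorname{Re}h\le M$ in the unit disc, then $|h_k|\le2(M-\operatorname{Re}h_0)$ for $k\ge1$. The real part of $\log\bigl(F(s)/(s+R)^d\bigr)$ is at most $d\log2$ in $\mathbb H$, and at least $-1-d\log(3R)$ at $b+i\omega$. The imaginary part of $d\log(s+R)$ is bounded by $d\pi/2$. Therefore $|\ell_k(\omega)|\lesssim n\rho$, and Lemma A.1 gives

$$
(22p)^{-n}e^{(1-3/p)\alpha}\lesssim bn\rho .
$$

Take logarithms and choose $p$ large in terms of $\varepsilon$. ∎

**Lemma 13.** *There is an absolute constant $c_0$ with the following property. If an $(a,\rho)$-model exists with $a\ge0$ and $\rho\ge c_0nN\log(2nN)$, then an $(a',\rho/2)$-model exists with $a'\ge a-3/\rho^2$.*

**Proof.** We take $c_0$ large enough for all estimates below. Put $R=e^\rho$, $V=\lceil\rho^2\rceil$, and $W=V^{1000}$.

*Step 1: expansion.* Collect the terms with equal exponents in the series of $f_j$. The coefficient of $e^{-\theta s}$ is

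$$
\lim_{Y\to\infty}\frac1{2Y}\int_{-Y}^Yf_j(\sigma+iy)e^{\theta(\sigma+iy)}\,dy
$$

for large $\sigma$. Since $f_j$ is bounded, Cauchy's theorem gives the same limit for every $\sigma>0$. The coefficient is therefore bounded by $\sup|f_j|\le\binom djR^{d-j}$. Assigning one multi-index to each exponent, we obtain

$$
P(\zeta,s)=\chi(\zeta)+\sum_{\nu\in\mathbb Z_{\ge0}^N\setminus\{0\}}P_\nu(\zeta)\,z(s)^\nu,\qquad|P_\nu(\zeta)|\le(R+|\zeta|)^n.
$$

This series converges for every $s\in\mathbb H$, so the identity holds there.

*Step 2: rational delays.* By Dirichlet's theorem there are integers $1\le q\le W^{(2n+4)N}$ and $p_k$ with $|q\tau_k-p_k|\le W^{-2n-4}$. Since $p_k>q-1$, the numbers $\tilde\tau_k=p_k/q$ are at least $1$. Put $T=2\pi q$ and $Z=TW^{2n+3}$. Then

$$
Z\,|\tau_k-\tilde\tau_k|\le1/V,\qquad\log Z\le cnN\log\rho\le\rho/2.
$$

For $|\zeta|<Z$ and $\operatorname{Re}s>2/V$, define

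$$
G(\zeta,s)=\chi(\zeta)+\sum_{\nu\ne0}P_\nu(\zeta)\prod_{k=1}^N\Bigl(e^{-\tilde\tau_ks-(\tau_k-\tilde\tau_k)\zeta}\Bigr)^{\nu_k}.
$$

Each exponential in parentheses has modulus at most $e^{1/V-\operatorname{Re}s}\le e^{-1/V}$. Summing the geometric series gives

$$
|G(\zeta,s)-\chi(\zeta)|\le(2R)^n(2V)^Ne^{2/V-\operatorname{Re}s}\le e^{V-\operatorname{Re}s}.\tag{9}
$$

The function $G$ has period $iT$ in $s$, and $G(s,s)=P(s,s)$. Hence, on its domain,

$$
G(\zeta,s)\ne0\quad\text{whenever }\zeta-s\in iT\mathbb Z.\tag{10}
$$

*Step 3: a circle without zeros.* Choose $m\in\{1,\dots,n+1\}$ such that the annulus $TW^{2m-1}<|\zeta|<TW^{2m+1}$ contains no root of $\chi$. Put $r=TW^{2m}$. We claim that

$$
G(\zeta,s)\ne0\quad\text{for }|\zeta|=r,\ \operatorname{Re}s\ge3/V.\tag{11}
$$

By (9) and periodicity, it suffices to treat $\operatorname{Re}s\le4V$ and $y=\operatorname{Im}s\in[0,T)$. Fix such a $y$. For $|\xi|<1$ and $2W^{2m-1}<|w|<W^{2m+1}/2$, set

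$$
s(\xi)=\frac2V+iy+4V(1-\xi),\qquad g(w,\xi)=\frac{G\bigl(s(\xi)+iTw,\,s(\xi)\bigr)}{\chi\bigl(s(\xi)+iTw\bigr)}.
$$

Since $|s(\xi)|\le3TV$, the point $s(\xi)+iTw$ lies in the chosen annulus, at distance at least $1$ from its boundary. The denominator thus has modulus at least $1$. By (9), $|g|\le e^{V+1}$ everywhere, and $|g-1|\le1/2$ for $|\xi|\le1/2$.

On the latter disc, expand the principal logarithm as $\log g=\sum_jg_j(w)\xi^j$. The $g_j$ are holomorphic, and $|g_j|\le2^j$. When $w$ is an integer, $g(w,\cdot)$ has no zero in the unit disc by (10), so Carathéodory's inequality gives $|g_j(w)|\le4V$. Lemma A.2, applied to $g_j/(4V)$ with $M=V^6$, now yields

$$
|g_j(w)|\le cV\qquad\text{for }j\le M,\quad W^{2m}/2\le|w|\le2W^{2m}.
$$

Fix such a $w$ and let $\delta=1/(8V^2)$. The function

$$
\xi\mapsto g(w,\xi)\exp\Bigl(-\sum_{j\le M}g_j(w)\xi^j\Bigr)-1
$$

vanishes to order greater than $M$ at $0$, and is bounded by $e^{cV^3}$ on $|\xi|=1-\delta$. By the Schwarz lemma, its modulus on $|\xi|\le1-2\delta$ is at most $\exp(cV^3-V^4/8)<1$. So $g(w,\xi)\ne0$ there.

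As $\xi$ runs through $[0,1-2\delta]$, the real part of $s(\xi)$ covers $[3/V,4V]$. If $|\zeta|=r$, then $w=(\zeta-s(\xi))/(iT)$ lies in the range just considered. This proves (11).

*Step 4: the new model.* For $\operatorname{Re}s>3/V$, let $\tilde P(\cdot,s)$ be the monic polynomial whose roots are the zeros of $G(\cdot,s)$ in $|\zeta|<r$. As in the Weierstrass preparation theorem, their power sums are

$$
\frac1{2\pi i}\oint_{|\zeta|=r}\zeta^j\,\frac{\partial_\zeta G(\zeta,s)}{G(\zeta,s)}\,d\zeta .
$$

By (11), $\tilde P$ has constant degree and holomorphic coefficients. Since $\chi\ne0$ on the circle, these coefficients are, for large $\operatorname{Re}s$, convergent power series in the $e^{-\tilde\tau_ks}$.

The roots of the limit polynomial are those of $\chi$ in $|\zeta|<r$. They include $a$, because $0\le a\le V<r$ by Lemma 12. Also $\tilde P(s,s)\ne0$: this is clear if $|s|\ge r$, and otherwise follows from $G(s,s)=P(s,s)$. Finally, $r+1\le Z\le e^{\rho/2}$. Thus $\tilde P(\zeta+3/V,\,s+3/V)$ is an $(a-3/V,\rho/2)$-model. ∎

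**Proof of Proposition 8.** The coefficient of $\zeta^n$ in (2) is $\Pi(z)=\det(\mathrm{Id}-\sum_kz_kD_k)$. We first recall why $\Pi(z(s))$ is bounded away from zero on $\operatorname{Re}s\ge1$.

Otherwise $\Pi(z(\sigma_j+i\omega_j))\to0$ along a sequence with $\sigma_j\to\sigma\in[1,\infty)$. By almost periodicity we may assume $\omega_j\to+\infty$, and by compactness $z(i\omega_j)\to(u_1,\dots,u_N)$. Then $\Delta(s+i\omega_j)/(i\omega_j)^n$ converges locally uniformly to $\Pi(u_1e^{-s\tau_1},\dots,u_Ne^{-s\tau_N})$. This limit vanishes at $\sigma$ but not identically, contradicting Hurwitz's theorem.

Let $\lambda$ be an eigenvalue of $A$ with real part $\alpha(A)$, and put $s_*=1+i\operatorname{Im}\lambda$. Then

$$
P(\zeta,s)=\mathcal P\bigl(\zeta+s_*,z(s+s_*)\bigr)\big/\Pi\bigl(z(s+s_*)\bigr)
$$

is monic in $\zeta$ with bounded coefficients. It is an $(\alpha(A)-1,\rho)$-model for all large $\rho$.

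Apply Lemma 13 until the first parameter is negative or the second is below $c_0nN\log(2nN)$. The losses $3/\rho^2$ form a geometric progression with sum at most $1$. In the first case $\alpha(A)\le2$. In the second, Lemma 12 gives

$$
\alpha(A)-2\le(1+\varepsilon)\log\bigl(c_0nN\log(2nN)\bigr)+c_\varepsilon n.
$$

Since $\varepsilon$ is arbitrary, the proposition follows. ∎

### 4.3 A construction with few distinct delays

Both constructions are cascades: the first algebraic variable equals $x$, and every other one depends only on delayed values of earlier ones. Then $\Pi=1$, and $\Delta$ is the characteristic function of the retarded equation obtained by eliminating $y$. For such an equation, the absence of roots in $\overline{\mathbb H}$ implies $\gamma<0$.

In both cases we start from a function of the form $(s+1)\exp(\cdot)$, as is classical in strong stabilization (Vidyasagar, 1985). The task is to replace its distributed delays by few discrete ones.

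**Proof of Proposition 9.** Put $X=e^a$ and $K=\lceil100X\rceil$. For $1\le k\le K$, let

$$
q_k=\lceil300K/k\rceil,\quad h_k=(q_1\cdots q_k)^{-1},\quad I_k=[k,k+1),\quad\Gamma_k=(k+h_k\mathbb Z)\cap I_k.
$$

Functions of $t$ vanish for $t<0$, and their derivatives are taken as distributions on $\mathbb R$.

*Step 1: an identity.* To a real, compactly supported function $g$ of bounded variation, associate

$$
u=\sum_{j\ge1}\frac{(-g)^{*j}}{j!},\qquad\mu=u'+u+(1+a)\delta_0,\qquad w(t)=e^{-t}+tg(t).
$$

Then $\mu$ is a finite measure, and $F:=(s+1)e^{-\widehat g}=s-a+\widehat\mu$. The relation $F'=F\widehat w$ reads

$$
t\mu=\delta_0-(w'-aw)-\mu*w.\tag{12}
$$

Below, a subscript on $g$ is inherited by $u,\mu,w,F$.

*Step 2: successive rounding.* Let $g_1(t)=(e^{at}-e^{-t})/t$ on $[0,1)$, and $g_1=0$ elsewhere. The untruncated function has Laplace transform $\log\frac{s+1}{s-a}$. Hence $u_1=-(1+a)e^{-t}$ on $[0,1)$, and $\mu_1$ is supported in $[1,\infty)$.

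Given $g_k$, let $\sigma_k$ be the restriction of $\mu_k$ to $I_k$. Define

$$
\nu_k=\sum_{\theta\in\Gamma_k}\delta_\theta\int_{[\theta,\theta+h_k)}e^{a(\theta-r)}\,d\sigma_k(r),\qquad v_k(t)=\int_{(t,\theta+h_k)}e^{a(t-r)}\,d\sigma_k(r).
$$

The second formula is for $t\in[\theta,\theta+h_k)$ with $\theta\in\Gamma_k$, and $v_k=0$ outside $I_k$. Then

$$
v_k'-av_k=\nu_k-\sigma_k,\qquad\|v_k\|_{L^1}\le h_k|\sigma_k|(I_k).\tag{13}
$$

Set $g_{k+1}=g_k-v_k$. We have

$$
F_{k+1}-F_k=(\widehat\nu_k-\widehat\sigma_k)\sum_{j\ge0}\frac{\widehat v_k^{\,j}}{(j+1)!}+\widehat\mu_k\,(e^{\widehat v_k}-1).
$$

Apart from $\widehat\nu_k-\widehat\sigma_k$, every term on the right is the transform of a measure supported in $[k+1,\infty)$. By induction, $\mu_{k+1}=\nu_1+\dots+\nu_k$ on $[0,k+1)$.

*Step 3: size of the corrections.* Use the norms $\|\mu\|_k=\int(k/K)^t\,d|\mu|(t)$, which are submultiplicative under convolution. Let $M_k=1+\|\nu_1+\dots+\nu_{k-1}\|_k$. We prove by induction that

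$$
M_k\le12^{k-1},\qquad\|v_k\|_{L^1}\le2^{-k}X.\tag{14}
$$

Clearly $M_1=1$. Assume the first bound at $k$ and the second at all $j<k$. We have $w_k=e^{at}$ on $[0,1)$, and $w_k=e^{-t}-t\sum_{j<k}v_j$ on $[1,\infty)$. Therefore

$$
\|w_k\|_k\le\int_0^1(k/100)^t\,dt+\frac kK(1+3X)\le\frac k2.
$$

By (13), $v_j$ and $v_j'$ are carried by $I_j$. On $I_k$, the measure $w_k'-aw_k$ thus agrees with $(e^{-1}-e^a)\delta_1-(1+a)e^{-t}dt$, and its restriction has norm at most $2Xk/K\le k/2$. Restricting (12) to $I_k$ gives

$$
k\|\sigma_k\|_k\le\frac k2+\frac k2\bigl(M_k-1+\|\sigma_k\|_k\bigr),
$$

that is, $\|\sigma_k\|_k\le M_k$. Since $h_k\le(k/(300K))^k$, (13) yields

$$
\|v_k\|_{L^1}\le h_k(K/k)^{k+1}12^{k-1}\le101X\cdot12^{k-1}300^{-k}\le2^{-k}X.
$$

Next, $\|\nu_k\|_k\le101^{h_k}\|\sigma_k\|_k\le2M_k$. On $[0,k+1)$, passing from $\|\cdot\|_k$ to $\|\cdot\|_{k+1}$ costs a factor of at most $(1+1/k)^{k+1}\le4$. Hence $M_{k+1}\le12M_k$, which completes the induction.

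*Step 4: truncation.* Let $g=g_{K+1}$. From (14) and $0\le g_1\le(a+1)e^{at}$, we get $\int|g|e^{t/2}dt\le10X$. Consequently,

$$
|F(s)|\ge|s+1|e^{-10X}\ \text{ on }\overline{\mathbb H},\qquad\int_K^\infty|u|\,dt\le e^{10X-K/2}\le e^{-40X}.
$$

Choose a continuity point $t_0\in(K,K+1)$ of $u$ with $|u(t_0)|\le e^{-40X}$. Put $\Delta(s)=s-a+\int_{[0,t_0]}e^{-st}d\mu(t)$. On $\overline{\mathbb H}$, integration by parts gives

$$
|F(s)-\Delta(s)|=\Bigl|(s+1)\int_{t_0}^\infty u(t)e^{-st}dt-u(t_0)e^{-st_0}\Bigr|\le2|s+1|e^{-40X}<|F(s)|.
$$

So $\Delta$ has no root there. Its exponents lie in $\bigcup_k\Gamma_k$, which has at most $2(301K)^K/K!\le\exp(cX)$ points.

*Step 5: realization.* Every point of $\Gamma_k$ equals $\sum_{j\le k}(1+r_jh_j)$ for some integers $0\le r_j<q_j$. The cascade

$$
y_\varnothing=x,\qquad y_{r_1\dots r_k}(t)=y_{r_1\dots r_{k-1}}(t-1-r_kh_k)
$$

therefore supplies every required term $x(t-\theta)$ as a delayed algebraic variable. It uses at most $\sum_kq_k\lesssim K\log K\lesssim ae^a$ distinct delays. ∎

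### 4.4 A construction with few algebraic variables

The preceding cascade has doubly exponentially many variables. To reduce their number, we sample a smooth kernel and expand it locally in Fourier series. Each Fourier mode factors over the digits of the sampling point, as in the algorithm of Cooley and Tukey (1965).

**Proof of Proposition 10.** Let $a$ be large and put

$$
X=\lceil e^a\rceil,\qquad K=X^4,\qquad d=X^5,\qquad L=X^6,\qquad q=X^{18}.
$$

*Step 1: a smooth stabilizing kernel.* Let $\phi$ be the spline probability density on $[1,2]$ with $\widehat\phi(s)=e^{-s}\bigl(\frac{1-e^{-s/d}}{s/d}\bigr)^d$. Define the entire functions

$$
F(s)=(s+1)\exp\Bigl(-\int_{-1}^a\frac{1-\widehat\phi(s-v)}{s-v}\,dv\Bigr),\qquad H(s)=F(s)-(s-a).
$$

For $s\notin[-1,a]$, we have $H=(s-a)(e^E-1)$, where $E(s)=\int_{-1}^a\frac{\widehat\phi(s-v)}{s-v}\,dv$.

If $\operatorname{Re}s\ge-a-1$, then $|(1-\widehat\phi(s))/s|\le2e^{2a+2}$ and $|\widehat\phi(s)|\le e^{2a+2}(2d/|s|)^d$. For $\operatorname{Re}s\ge-1$, the first bound gives

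$$
e^{-X^3}|s+1|\le|F(s)|\le e^{X^3}|s+1|.\tag{15}
$$

If also $|s|\ge8d$, the second gives $|E(s)|\le X^3|s|^{-1}(4d/|s|)^d$, and hence

$$
|H(s)|\le(8d/|s|)^d.\tag{16}
$$

For $|s|\le8d$, we have $|H|\le e^{2X^3}$ on the line $\operatorname{Re}s=-1$. In the same range, $|H|\le16d$ on the line $\operatorname{Re}s=2a$, where $|E|\le1$.

Set $\mu(t)=\frac1{2\pi i}\int_{\operatorname{Re}s=\sigma}H(s)e^{st}ds$. By (16), this is a real $C^{d-2}$ function independent of $\sigma\ge-1$. Since $s^dH(s)=O(e^{-\operatorname{Re}s})$, letting $\sigma\to\infty$ shows that $\mu(t)=0$ for $t\le1$. Taking $\sigma=-1$ and $\sigma=2a$ gives

$$
|\mu(t)|\le e^{3X^3-t},\qquad|\mu^{(j)}(t)|\le(8d)^{j+2}e^{2at}\quad(0\le j\le d-2).\tag{17}
$$

By Fourier inversion, $F=s-a+\widehat\mu$ on $\overline{\mathbb H}$.

*Step 2: localization.* Let $\psi(t)=\int_t^\infty\phi$, so that $|\psi^{(j)}|\le(2d)^j$ for $j\le d-2$. Put

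$$
\mu_1=\psi(\cdot-1)\,\mu,\qquad\mu_k=\bigl(\psi(\cdot-k)-\psi(\cdot-k+1)\bigr)\mu\quad(2\le k\le K).
$$

Each $\mu_k$ is supported in $[k,k+2]$, and $\|\mu-\sum_k\mu_k\|_{L^1}\le e^{3X^3-K}$. By (17) and Leibniz's rule, $\|\mu_k^{(j)}\|_{L^1}\le X^{17k}(10d)^j$. Taking $j=0$ and $j=d-2$, we obtain

$$
|\widehat\mu_k(i\omega)|\le X^{17k}\ \text{ for all }\omega,\qquad|\widehat\mu_k(i\omega)|\le e^{-d}\omega^{-2}\ \text{ for }|\omega|\ge L.\tag{18}
$$

*Step 3: the system.* Use the delays $\tau_{k,r}=1+2rq^{-k}$, for integers $1\le k\le K$ and $0\le r<q$. For $|l|\le L$, put $y_{0,l}=x$ and

$$
y_{k,l}(t)=\frac1q\sum_{r=0}^{q-1}e^{i\pi l\tau_{k,r}}\,y_{k-1,l}(t-\tau_{k,r}),\qquad x'=ax-\sum_{k=1}^K\sum_{|l|\le L}\widehat\mu_k(i\pi l)\,y_{k,l}.
$$

Substitute the first equation into the second, and pass to real and imaginary parts using $y_{k,-l}=\overline{y_{k,l}}$. The result is a real system (1) with $d_y=1+K(2L+1)$ and $N\le Kq$. Both numbers are at most $e^{23a}$.

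The sums $\tau_{1,r_1}+\dots+\tau_{k,r_k}$ run once through the grid $\Sigma_k=(k+2q^{-k}\mathbb Z)\cap[k,k+2)$. Hence

$$
\Delta(s)=s-a+\sum_{k=1}^K2q^{-k}\sum_{t\in\Sigma_k}e^{-st}\cdot\frac12\sum_{|l|\le L}\widehat\mu_k(i\pi l)e^{i\pi lt}.
$$

*Step 4: stability.* The last factor is a partial Fourier sum of $\mu_k$ on $[k,k+2]$. By (18), it differs from $\mu_k(t)$ by at most $e^{-d}/2$. Poisson summation gives

$$
\Bigl|2q^{-k}\sum_{t\in\Sigma_k}\mu_k(t)e^{-i\omega t}-\widehat\mu_k(i\omega)\Bigr|\le\sum_{j\ne0}\bigl|\widehat\mu_k\bigl(i(\omega+j\pi q^k)\bigr)\bigr|.
$$

The terms with $|\omega+j\pi q^k|\ge L$ sum to at most $e^{-d}$. There is at most one other term. If it occurs, then $|\omega|\ge q^k$, and the term is at most $X^{17k}\le X^{-k}|\omega|$. Altogether,

$$
|\Delta(i\omega)-F(i\omega)|\le2Ke^{-d}+e^{3X^3-K}+\frac{2|\omega|}X\,\mathbf 1_{\{|\omega|\ge q\}}.
$$

By (15), the first two terms sum to less than $|F(i\omega)|/2$. The third is also less than $|F(i\omega)|/2$, since (16) gives $|F(i\omega)|\ge|\omega|-1$ for $|\omega|\ge q$.

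Both $\Delta$ and $F$ equal $s+O(1)$ in $\overline{\mathbb H}$, so $|\Delta-F|<|F|$ also holds on large half-circles. By Rouché's theorem and (15), $\Delta$ has no root in $\overline{\mathbb H}$. ∎

## 5. Application to output feedback with several delays

We return to Section 2.2. Let $N_{\min}$ be the least $N$ for which (3) is exponentially stable for some gains and some delays $\tau_k\ge\tau$.

**Proposition 14.** *Assume that the vector $C$ is not a multiple of $D$, as is the case when $y=x$. If $a\tau$ exceeds an absolute constant, then*
$$\exp\bigl(e^{a\tau/c}\bigr)\le N_{\min}\le\exp\bigl(c\,e^{a\tau}\bigr).$$

**Proof.** Rescale time so that $\tau=1$. The quasipolynomial (4) has degree at most $2N+1$. If the loop is stable, Proposition 7 gives $a\lesssim1+\log\log(2N+3)$, which is the lower bound.

Conversely, choose a row vector $\mathsf K$ with $\mathsf KD=0$ and $\mathsf KC=1$. With the gains $-\beta_j\mathsf K$ and the delays $\theta_j$ of Proposition 9, the function (4) becomes the stable quasipolynomial constructed there. ∎

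Additional delays can thus remove the restriction $a\tau<2$ of the MID design, but for large $a\tau$ doubly exponentially many are required. The best constants in Theorem 4(a) are not determined here. In particular, we do not know whether $\kappa(1,1,N)\sim\log\log N$.

## Appendix A. Two technical lemmas

The first lemma recovers power sums associated with the delay-free part from the logarithm of the characteristic function. It uses Turán's second main theorem (Montgomery, 1994, Chapter 5): for complex $z_1,\dots,z_n$ and an integer $m\ge0$, there is an integer $\nu$ with $m<\nu\le m+n$ and

$$
\Bigl|\sum_jz_j^\nu\Bigr|\ge\Bigl(\frac n{8e(m+n)}\Bigr)^n\max_j|z_j|^\nu.\tag{19}
$$

**Lemma A.1.** *Let $\chi$ be monic with roots $\lambda_1,\dots,\lambda_n$, where $\alpha=\operatorname{Re}\lambda_1=\max_j\operatorname{Re}\lambda_j\ge0$. Let $F$ be holomorphic without zeros in $\mathbb H$, with $F/\chi=1+O(e^{-\operatorname{Re}s})$. On $\operatorname{Re}s>\alpha+1$, let $E$ be the logarithm of $F/\chi$ that tends to $0$ as $\operatorname{Re}s\to+\infty$. Assume that one of the functions $\operatorname{Re}E$, $\operatorname{Im}E$ is bounded above there by $U\ge1$.*

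*Given an integer $p\ge4$, let $b$ be the least multiple of $2pn$ with $b\ge p^2(\alpha+2+\log(4U))$. For $\omega\in\mathbb R$ and $|\xi|<1$, write*

$$
\log F\Bigl(i\omega+b\,\frac{1-\xi}{1+\xi}\Bigr)=\sum_{k\ge0}\ell_k(\omega)\xi^k,\qquad S_k(\omega)=\sum_{j=1}^n\Bigl(\frac{b+\lambda_j-i\omega}{b-\lambda_j+i\omega}\Bigr)^k.
$$

*Then there is an integer $k$, $1\le k\le b$, such that $|S_k(\operatorname{Im}\lambda_1)|\ge(22p)^{-n}e^{(1-3/p)\alpha}$ and, for every $\omega$,*

$$
\bigl|\operatorname{Re}\ell_0(\omega)-\log|\chi(b+i\omega)|\bigr|\le1,\qquad|k\ell_k(\omega)+S_k(\omega)|\le n+k.
$$

**Proof.** Suppose $\operatorname{Re}E\le U$; in the other case, apply the next argument to $-iE$. The function $E/(2U-E)$ has modulus at most $1$ and is $O(e^{-\operatorname{Re}s})$. By the Phragmén–Lindelöf principle, its modulus is at most $e^{\alpha+1-\operatorname{Re}s}$. With $X=\alpha+2+\log(4U)$, it follows that

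$$
|E(s)|\le e^{X-\operatorname{Re}s}\qquad\text{for }\operatorname{Re}s\ge\alpha+2.
$$

Let $s=i\omega+b\frac{1-\xi}{1+\xi}$. On the disc $|\xi|\le\frac{p-1}{p+1}$ we have $\operatorname{Re}s\ge b/p$. For $0\le2k\le(1-2/p)b$, Cauchy's inequality bounds the $k$-th Taylor coefficient of $E$ in $\xi$ by

$$
\exp\Bigl(X-\frac bp+\frac{2k}{p-1}\Bigr)\le\exp\Bigl(X-\frac b{p^2}\Bigr)\le1.
$$

On the other hand,

$$
s-\lambda_j=\frac{(b-\lambda_j+i\omega)-(b+\lambda_j-i\omega)\xi}{1+\xi}.
$$

So, for $k\ge1$, the $k$-th coefficient of $\log\chi$ is $\bigl((-1)^kn-S_k(\omega)\bigr)/k$. This proves the last two assertions for every $k\ge1$ in the range above.

Finally, write $b=2pnq$ and take $\omega=\operatorname{Im}\lambda_1$. Apply (19), with $m=(p-3)n$, to the $q$-th powers of the ratios defining $S_k$. The first ratio is $\frac{b+\alpha}{b-\alpha}\ge e^{2\alpha/b}$. We obtain $k=q\nu$ with $1-3/p<2k/b\le1-2/p$ and $|S_k(\omega)|\ge(22p)^{-n}e^{2\alpha k/b}$, as required. ∎

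The second lemma controls a holomorphic function on a wide annulus by its values at the integers. In Lemma 13 it serves as a discrete substitute for Hartogs's extension argument.

**Lemma A.2.** *Let $r_2>r_1\ge M\ge52$. Let $f$ be holomorphic on $r_1<|w|<r_2$, with $|f|\le e^M$, and with $|f|\le1$ at the integers of this annulus. Then $|f(w)|\le e^{53}$ for $r_1M^{160}<|w|<r_2M^{-160}$.*

**Proof.** Put $\Lambda=36e^{50}$. Suppose that $52\le t\le M$, and that $|f|\le e^t$ on a closed annulus $\mathcal A=\{u/\Lambda\le|\zeta|\le\Lambda u\}$ inside the domain. We show that $|f(w)|\le e^{t/2+26}$ for $|w|=u$.

Let $d=\lceil t/50\rceil$ and $h=\lfloor u/(2d)\rfloor$. Since $u\ge M\ge2d$, we have $h\ge\max\{1,u/(4d)\}$. The integers $l_j=\lceil u\rceil+jh$, $0\le j<2d$, lie in $[u,2u]$. With $\Omega(\zeta)=\zeta^{-d}\prod_j(\zeta-l_j)$, the residue theorem gives Hermite's interpolation formula

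$$
f(w)=\sum_jf(l_j)\Bigl(\frac{l_j}w\Bigr)^d\prod_{k\ne j}\frac{w-l_k}{l_j-l_k}+\frac{\Omega(w)}{2\pi i}\int_{\partial\mathcal A}\frac{f(\zeta)\,d\zeta}{\Omega(\zeta)(\zeta-w)}.
$$

The sum has modulus at most

$$
2^d\sum_j\frac{(3u/h)^{2d-1}}{j!\,(2d-1-j)!}=2^d\,\frac{(6u/h)^{2d-1}}{(2d-1)!}\le e^{25d}.
$$

Moreover $|\Omega(w)|\le(9u)^d$, while $|\Omega|\ge(\Lambda u/4)^d$ on both boundary circles. The integral term is therefore at most $2e^t(36/\Lambda)^d\le2$. This proves $|f(w)|\le e^{t/2+26}$.

Start from $t=M$ and iterate $\lceil\log_2M\rceil$ times, shrinking the annulus by the factor $\Lambda$ at both ends each time. The exponent $t$ falls to at most $53$, and the total shrinking factor is at most $\Lambda^{2\log_2M}\le M^{160}$. ∎
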